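# Work Stealing with latency: an optimal overhead that does not depend on the amount of work

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gast, Khatiri, Trystram and Wagner showed that Work Stealing with latency $\lambda$ runs $\mathcal W$ unit independent tasks on $p$ processors in expected time $\mathcal W/p+O(\lambda\log(\mathcal W/\lambda))$. We determine how far the second term can be reduced by changing the stealing rules. Let a thief ask for work when it has $2\lambda$ tasks left, and let a victim holding at least $12\lambda$ tasks give away a random fraction of them. We prove that the expected Makespan is then $\mathcal W/p+O(\lambda\log p)$. This holds for every initial placement, and for unknown task durations that are fixed in advance and bounded by a constant. When $\mathcal W\ge p\lambda$ unit tasks start on one processor, this overhead is optimal, up to a constant factor, among all schedulers in which a processor sends one transfer at a time. Two further lower bounds show that the guarantee is lost if thieves ask later, or if victims divide their work evenly.

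**Keywords:** Work Stealing, Latency, Makespan, Lower bounds

## 1 Introduction

This paper asks whether the time that Work Stealing (WS) loses to communication has to grow with the size of the computation. For a bag of independent tasks of bounded durations, it does not. We construct a variant of WS whose overhead is bounded independently of the number of tasks, and we prove matching lower bounds.

### 1.1 Motivation for hiding the latency

In WS, a processor without work asks a random victim for some. When messages take $\lambda$ time units, each attempt leaves the thief idle for $2\lambda$ units. Gast et al. [5] bound the number of attempts and obtain, for $\mathcal W$ unit tasks,
$$\mathbb E[C_{\max}]\le \frac{\mathcal W}{p}+16.12\,\lambda\log_2\frac{\mathcal W}{2\lambda}+3\lambda .$$
Their simulations fit an overhead of the same form, with a constant near $3.8$, and their discussion concerns the gap between the two constants.

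To change the form of the bound, one can send each request a round trip before the work is needed. A successful steal then costs nothing, but a failed one still costs $2\lambda$. So one must count the *failed* requests, which the analysis of [5] does not separate from the others.

The division rule of [5] is itself a source of failures. It makes the thief and the victim run out of work together, and each may then ask the other for work.

### 1.2 Related works

We begin with Makespan bounds. Blumofe and Leiserson [3] proved the bound $\mathcal W/p+O(D)$ for fully strict computations of depth $D$. Arora et al. [1] introduced an analysis by a potential function. Sanders [12] studied random polling for tree-shaped computations with communication costs. For unit independent tasks, Tchiboukdjian et al. [14] obtained an overhead $O(\log\mathcal W)$. The closest work is [5], which extends this result to latency $\lambda$; the companion paper [7] compares several variants by simulation. These analyses charge for successful steals, and for a bag of tasks their overhead terms grow with $\mathcal W$.

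Asking early is an old idea. Rudolph et al. [11] and Hendler and Shavit [6] let non-empty processors initiate balancing, and they bound the imbalance of the queues. Mitzenmacher [9] studies preemptive stealing in a mean-field queueing model. Li et al. [8] overlap steals with local execution in a runtime system. Muller and Acar [10] hide a different latency, that of the application's own operations. We know of no earlier bound on the idle time of randomized WS with latency that is independent of the number of tasks.

We borrow several ideas. Our first lemma adapts the quadratic potential of [5, 14]. Breaking synchrony by random perturbations is familiar in networking [4]. Bast [2] proved lower bounds for centralized chunk scheduling with uncertain durations, and Theorem 5.2 is in the same spirit. The divisibility argument in Proposition 5.3 is known from gossip averaging [13].

### 1.3 Contributions

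We study an algorithm $\mathrm{WS}(a)$, where $0\le a\le2\lambda$. Thieves ask for work when they hold at most $a$ tasks, and victims give a random fraction of their work. The algorithm keeps no history and does not know the total amount of work. There are three main results.

First, suppose that durations lie in $\{1,\dots,\kappa\}$ and are fixed in advance. Then the expected number of failed requests is $O(\kappa p\log p)$, whatever the number and the placement of the tasks. Hence $\mathrm{WS}(2\lambda)$ has expected overhead $O(\kappa\lambda\log p)$, with an exponential tail (Theorem 4.1).

Second, for $\mathcal W\ge p\lambda$ unit tasks starting on one processor, $\mathrm{WS}(a)$ satisfies
$$\mathbb E[C_{\max}]=\frac{\mathcal W}{p}+\Theta\Big(\lambda\log p+(2\lambda-a)\log\frac{\mathcal W}{\lambda}\Big).$$
No scheduler with single work transfers avoids the term $\lambda\log p$ (Theorem 5.1).

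Third, we show that both changes matter. Suppose that durations may be $1$ or $2$ and that each thief has at most one pending request. For $n\ge1024p\lambda$ tasks, no choice of victims or amounts avoids an expected overhead $\Omega((2\lambda-a)\log(n/(p\lambda)))$ in the worst case (Theorem 5.2). Conversely, early requests with the even division of [5] give an expected overhead $\Omega(\lambda\log(\mathcal W/\lambda))$ for unit tasks on three processors (Proposition 5.3).

The main tool is a second potential, which measures how close the future request times of the processors are to one another. Our constants are large, so the gain over [5] is asymptotic. It appears when $\log(\mathcal W/\lambda)$ is much larger than $\log p$.

## 2 Work Stealing with a reserve

### 2.1 Notation and definitions

Time is discrete, and a *slot* is an interval $[t,t+1)$. There are $p\ge2$ processors $P_1,\dots,P_p$, an integer latency $\lambda\ge1$, and $n\geq1$ independent tasks, placed arbitrarily in the processors' queues at time $0$. A processor runs its queue in order, without preemption. It *holds* its queued tasks and its running task.

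A task $u$ started on $P_i$ at time $t$ lasts $\tau(u,i,t)\in\{1,\dots,\kappa\}$. The table $\tau$ is arbitrary, fixed before the execution, and unknown to the scheduler. It can describe irregular tasks as well as varying processor speeds.

Let $C_{\max}$ be the Makespan and $\mathcal W$ the total number of busy slots. The *overhead* is
$$H=C_{\max}-\mathcal W/p .$$
Thus $pH$ is the number of idle slots before $C_{\max}$. If durations depend only on the tasks, then $\mathcal W$ is a constant and $\mathcal W/p$ is a lower bound on the Makespan of every schedule.

The *reference setting* is that of [5]: $\kappa=1$, and all $\mathcal W=n$ tasks start on $P_1$.

Logarithms are in base $2$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The constants in $O$, $\Omega$ and $\Theta$ are also absolute.

### 2.2 The algorithm WS(a)

Fix an integer $0\le a\le2\lambda$. The algorithm has the following features.

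- **Latency.** A request sent at time $t-\lambda$ is treated by its victim at time $t$, and the answer is delivered at time $t+\lambda$. The request is *pending* from its sending to this delivery.
- **Reserve.** A processor that holds at most $a$ tasks and has no pending request sends one. The victim is uniform among the other processors.
- **Steal threshold.** A victim holding fewer than $12\lambda$ tasks refuses.
- **Single work transfer.** A victim refuses at time $t$ if it has already sent work at a time in $(t-\lambda,t]$.
- **Work division.** Otherwise, a victim holding $w$ tasks draws $S$ uniformly among the integers of $[w/3,2w/3]$ and sends its last $S$ tasks. The thief appends them to its queue in reverse order.

At each time, events occur in this order: tasks complete, answers are delivered, incoming requests are treated one by one by increasing index of the sender, new requests are sent, and tasks start.

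The algorithm of [5] has $a=0$, threshold $\lambda$ and $S=(w-\lambda)/2$, and it breaks ties between simultaneous requests at random.

We use two facts throughout. A processor with a pending request holds at most $2\lambda$ tasks, so it cannot be robbed. In a successful steal, the victim keeps at least $4\lambda>a$ tasks, and the thief receives at least as many as $4\lambda$.

## 3 Theoretical Analysis

### 3.1 Principle

Among the requests sent before $C_{\max}$, let $N$ be the number that succeed and $F$ the number that fail.

Each idle slot of a processor falls within the $2\lambda$ slots during which one of its requests is pending. Suppose that the previous request of this processor succeeded. Then the present one is sent at a completion that leaves exactly $a$ unstarted tasks, so at most $2\lambda-a$ of these slots are idle. At most $N$ requests are of this kind, and at most $F+p$ are not. Therefore
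$$pH\le(2\lambda-a)N+2\lambda(F+p).\tag{1}$$
If $\kappa=1$, each successful request leaves its sender idle for at least $2\lambda-a$ slots, so
$$pH\ge(2\lambda-a)N.\tag{2}$$

The main task is to bound $F$, and we do so in three steps.

1. A quadratic potential shows that $O(p\log p)$ requests suffice to halve the remaining work. When much work remains, halving it takes a long time, so there must be a long silence between two requests.
2. After this silence, the next request times of the processors are probably far apart. Once the initial placement has been forgotten, each of these times comes from the random division of a large queue. A small queue would not have lasted through the silence.
3. While these times stay far apart, no request fails. A second potential shows that they probably stay so throughout the next halving.

This confines the failures, with high probability, to the beginning and the end of the execution.

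We let the processors keep sending requests after $C_{\max}$, and we number all requests in the order of their treatment. Request $r$ is treated at time $t_r$, and *state $r$* is the configuration just afterwards. State $0$ is the initial configuration, with $t_0=0$.

We reveal the victim of a request only when the request is treated. Let $\mathcal F_r$ be generated by the victims and the amounts of the first $r$ requests. It determines everything that precedes the treatment of request $r+1$, including its sender and its time $t_{r+1}$. A *stopping index* is a stopping time of this filtration.

Put $g=14\kappa\lambda$. Two requests of the same processor are at least $2\lambda$ apart. Hence $t_{r+p}\ge t_r+2\lambda$ for $r\ge1$, and
$$\text{at most }7\kappa p\text{ requests are treated in any interval }[t,t+g).\tag{3}$$

## 4 Detailed Analysis

This section proves the following theorem.

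**Theorem 4.1.** *For every initial placement of $n$ tasks and every fixed table of durations in $\{1,\dots,\kappa\}$, the algorithm $\mathrm{WS}(a)$ satisfies:*

(i) $\mathbb E[F]\le C\kappa p\log p$ *and* $\mathbb E[N]\le Cp\log(2+n/\lambda)$;

(ii) $\mathbb E[H]\le C\kappa\lambda\log p+C(2\lambda-a)\log(2+n/\lambda)$;

(iii) *if $a=2\lambda$, then* $\mathbb P[H>C\kappa\lambda(\log p+y)]\le2^{-y}$ *for all $y\ge0$.*

*In particular, $\mathrm{WS}(2\lambda)$ runs $\mathcal W$ unit tasks in expected time at most $\mathcal W/p+C\lambda\log p$.*

Lemmas 4.2 and 4.3 count requests. Lemmas 4.4 and 4.5 show that separated request times tend to stay separated. Lemma 4.6 finds a state in which they are likely to be separated.

### 4.1 Counting requests

The *load* $\ell_i$ of $P_i$ is the number of tasks that it holds or that are in transit to it. Let $\phi_r$ be the value in state $r$ of
$$\phi=\sum_{i:\ \ell_i\ge12\lambda}\ell_i^2 .$$
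Let $X(t)$ be the number of unfinished tasks at time $t$, and put $X_r=X(t_r)$. We have $\phi_r\le X_r^2$, and the Cauchy–Schwarz inequality gives
$$X_r\le12\lambda p+\sqrt{p\phi_r}.\tag{4}$$

**Lemma 4.2.** *The potential $\phi$ never increases, and $\mathbb E[\phi_{r+2p}\mid\mathcal F_r]\le0.9\,\phi_r$.*

*Proof.* Only completions and successful steals change the loads. A completion cannot increase $\phi$, and we credit its decrease to the processor concerned.

In a successful steal, the victim has load $w\ge12\lambda$ and the thief has load at most $2\lambda\le w/6$. Their joint contribution goes from $w^2$ to at most
$$(w-S)^2+(S+w/6)^2\le\tfrac{29}{36}w^2 .$$
We credit this decrease, which is at least $w^2/6$, to the victim.

Let $P_j$ have load $\ell\ge12\lambda$ in state $r$. Consider the first later moment at which it is robbed or its load falls below $12\lambda$. Until then it is not the sender of any treated request, so its load changes only by completions. If this moment occurs by state $r+2p$, then $P_j$ is credited with at least $\ell^2/6$. Indeed, it gets either $\ell^2$, or at least $(\ell^2-w^2)+w^2/6$ for some $w\le\ell$.

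From time $t_r+\lambda$ until that moment, $P_j$ holds its whole load and would accept any request. The $p$ requests $r+p+1,\dots,r+2p$ are treated after time $t_r+\lambda$. So the probability that the moment has not occurred by state $r+2p$ is at most $(1-\frac1{p-1})^p\le1/e$.

Summing over $j$, the expected decrease is at least $\frac16(1-1/e)\phi_r\ge0.1\,\phi_r$. ∎

**Lemma 4.3.** *Let $\sigma$ be a finite stopping index and $m\ge0$ an integer.*

(i) $\mathbb P[X_{\sigma+2pm}\ge\max(X_\sigma/4,\,24\lambda p)]\le64p\cdot0.9^m$.

(ii) *Suppose that $X_\sigma\le x$ for a constant $x$. With probability at least $1-(x/\lambda)^2\,0.9^m$, at most $2pm$ requests of index greater than $\sigma$ succeed, and at most $2pm+7\kappa p$ requests of index greater than $\sigma$ are sent before $C_{\max}$.*

*Proof.* Put $r=\sigma+2pm$. Lemma 4.2 gives $\mathbb E[\phi_r\mid\mathcal F_\sigma]\le0.9^mX_\sigma^2$.

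On the event in (i), inequality (4) yields $\phi_r\ge X_r^2/(4p)\ge X_\sigma^2/(64p)$. The conditional Markov inequality proves (i).

For (ii), we have $\phi_r<\lambda^2$, and hence $\phi_r=0$, with the stated probability. All loads are then below $12\lambda$. No later steal succeeds, and $C_{\max}\le t_r+\lambda+12\kappa\lambda$. Every later request sent before $C_{\max}$ is thus treated in $[t_r,t_r+g)$, and (3) applies. ∎

For $k\ge5$, *phase $k$* is the set of times $t$ with
$$2^k\lambda p<X(t)\le2^{k+1}\lambda p .$$
Phases occur in decreasing order of $k$. At most $p$ tasks complete per time unit, so
$$\text{phase }k\text{ contains at least }2^k\lambda\text{ integer times whenever }n>2^{k+1}\lambda p.\tag{5}$$
Let $R_k$ be the number of requests treated in phase $k$. Applying Lemma 4.3(i) to the first $\sigma\ge1$ with $X_\sigma\le2^{k+1}\lambda p$ gives
$$\mathbb P[R_k>2pm]\le64p\cdot0.9^m,\qquad\text{hence}\qquad\mathbb E[R_k]\le Cp\log p\le Cp^2.\tag{6}$$

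### 4.2 Keeping the requests apart

The *date* $d_i$ of $P_i$, in a given state, is the time at which its first untreated request would be treated if nobody robbed it in the meantime. Dates are determined by the state and the table $\tau$. They are used only in the analysis.

The smallest date in state $r$ is $t_{r+1}$. A request *resets* the date of its sender and, if it succeeds, the date of its victim. It leaves all other dates unchanged. A request that fails at time $t$ gives its sender the date $t+2\lambda$.

**Lemma 4.4.** *Consider a request treated at time $t$. Suppose that, just before, its victim has date $d$, holds $w$ tasks, and has no work in transit to it.*

(i) *If $w<12\lambda$, then $d<t+g$. If $w\ge12\lambda$, then $t+11\lambda\le d\le t+2\kappa w$.*

(ii) *If the request succeeds, both new dates lie in $(t+\lambda,\,t+\kappa w]$. Given the past and the victim, each new date is uniform on a set of at least $w/4$ integers, and so is their difference.*

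*Proof.* (i) If $w>a$, the victim would send its next request after $w-a$ more completions. Thus
$$t+\lambda+(w-a)\le d\le t+\lambda+\kappa(w-a).$$
If $w\le a$, it has an untreated request, or it awaits a refusal, or it sends a request at time $t$. In each case $d\le t+2\lambda$. Both claims follow.

(ii) The amount $S$ is uniform on at least $(w-1)/3\ge w/4$ values.

The victim keeps a prefix of its tasks. Its new date is $\lambda$ plus the completion time of the $(w-S-a)$-th of them. This is strictly decreasing in $S$.

Let $b\le a$ be the number of tasks held by the thief just before the delivery; it does not depend on $S$. The thief runs a prefix of a fixed sequence, namely these $b$ tasks followed by the victim's queue read backwards. Its new date is $\lambda$ plus the completion time of the $(b+S-a)$-th task of the sequence. This is strictly increasing in $S$.

So both dates and their difference are injective functions of $S$. Both dates exceed $t+\lambda$, and both are at most $t+2\lambda+2\kappa w/3\le t+\kappa w$. ∎

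Our second potential is a truncated Riesz energy of the dates:
$$\Psi=\sum_{i<j}\psi(d_i-d_j),\qquad\psi(x)=\min\big(1,\sqrt{g/|x|}\big),\qquad\psi(0)=1.$$
We write $\Psi_r$ for its value in state $r$. If $\Psi_r<1$, any two dates differ by more than $g$.

Let $Y$ be uniform on at least $w/4$ integers, and let $z$ be an integer. For $0<u\le1$, at most $3g/u^2$ integers $x$ satisfy $\psi(x-z)\ge u$. Therefore
$$\mathbb E[\psi(Y-z)]\le\int_0^\infty\min\Big(1,\frac{12g}{wu^2}\Big)\,du\le7\sqrt{g/w}.\tag{7}$$

**Lemma 4.5.** *Let $\sigma$ be a stopping index. Let $G\in\mathcal F_\sigma$ be an event on which $\sigma<\infty$ and $t_{\sigma+1}\ge t_\sigma+\lambda$. For every integer $L\ge0$,*
$$\mathbb P[G\text{ holds and one of the requests }\sigma+1,\dots,\sigma+L\text{ fails}]\le e^{112\sqrt\kappa\,L/p}\;\mathbb E[\Psi_\sigma\mathbf 1_G].$$

*Proof.* Call state $r$ *separated* if $\Psi_r<1$ and $t_{r+1}\ge t_r+\lambda$. Consider such a state. Let $P_i$ be the sender of request $r+1$, let $P_j$ be its victim, and put $t=t_{r+1}=d_i$.

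All earlier transfers are over at time $t$, and $d_j>t+g$. By Lemma 4.4(i), $P_j$ holds $w\ge12\lambda$ tasks, so the request succeeds. The two new dates exceed $t+\lambda$ and the others exceed $t+g$. Hence state $r+1$ is separated unless $\Psi_{r+1}\ge1$.

We now bound $\Psi_{r+1}$, conditionally on $\mathcal F_r$ and on $j$. Let $Y$ be either new date and let $k\notin\{i,j\}$. Since the state is separated, $\psi(d_j-d_k)=\sqrt{g/|d_j-d_k|}$.

**Case 1:** $|d_j-d_k|\le4\kappa w$. By Lemma 4.4(ii) and (7),
$$\mathbb E[\psi(Y-d_k)]\le7\sqrt{g/w}\le14\sqrt\kappa\,\psi(d_j-d_k).$$

**Case 2:** $|d_j-d_k|>4\kappa w$. Both $Y$ and $d_j$ lie in $(t,t+2\kappa w]$. Hence $|Y-d_k|\ge|d_j-d_k|/2$, and $\psi(Y-d_k)\le\sqrt2\,\psi(d_j-d_k)$.

The new term of the pair $\{i,j\}$ also has expectation at most $7\sqrt{g/w}$. Since $g<d_j-d_i\le2\kappa w$, this is at most $14\sqrt\kappa\,\psi(d_j-d_i)$.

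The new terms therefore have total expectation at most $28\sqrt\kappa\sum_{k\ne j}\psi(d_j-d_k)$. The unchanged terms sum to at most $\Psi_r$. Averaging over the victim gives
$$\mathbb E[\Psi_{r+1}\mid\mathcal F_r]\le\Psi_r+\frac{56\sqrt\kappa}{p-1}\Psi_r\le\beta\Psi_r,\qquad\text{where }\beta=1+\frac{112\sqrt\kappa}{p}.$$

On $G$, let $J$ be the smaller of $L$ and the first $s\ge0$ with $\Psi_{\sigma+s}\ge1$. The states $\sigma,\dots,\sigma+J-1$ are separated. So $\beta^{-(s\wedge J)}\Psi_{\sigma+(s\wedge J)}\mathbf 1_G$ is a supermartingale in $s$, and
$$\mathbb E[\Psi_{\sigma+J}\mathbf 1_G]\le\beta^L\,\mathbb E[\Psi_\sigma\mathbf 1_G].$$
A failure among the $L$ requests forces $J<L$, and hence $\Psi_{\sigma+J}\ge1$. Markov's inequality finishes the proof. ∎

**Lemma 4.6.** *Let $k\ge5$ and $M\ge0$ be integers such that*
$$n>2^{k+1}\lambda p\qquad\text{and}\qquad\Delta:=\frac{2^k\lambda}{M+1}>2\lambda .$$
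*Let $\rho\ge0$ be the last index such that $t_\rho$ precedes phase $k$. Let $\sigma$ be the first $r\ge\rho$ with $t_{r+1}-t_r\ge\Delta$, or $\infty$ if there is none. Let $G$ be the event that $\sigma\le\rho+R_k$ and that, in state $\sigma$, at most one date has never been reset. Then $\sigma$ is a stopping index, $G\in\mathcal F_\sigma$, and:*

(i) *if $R_k\le M$, then $\sigma\le\rho+R_k$;*

(ii) $\mathbb E[\Psi_\sigma\mathbf 1_G]\le C\kappa p^3\sqrt{M+1}\;2^{-k/2}$.

*Proof.* Both $t_{r+1}$ and $X_{r+1}$ are $\mathcal F_r$-measurable, so $\rho$ and $\sigma$ are stopping indices. The condition $\sigma\le\rho+R_k$ says that $\sigma<\infty$ and $X_\sigma>2^k\lambda p$. Hence $G\in\mathcal F_\sigma$.

(i) Phase $k$ lies between $t_\rho$ and $t_{\rho+R_k+1}$. By (5), one of the $R_k+1$ gaps between these two times is at least $2^k\lambda/(R_k+1)\geq\Delta$.

(ii) For a successful request $r$, let $w_r$ be the number of tasks held by its victim just before the steal. Let $D_r$ be the sum of the $2p-3$ terms of $\Psi_r$ that involve its sender or its victim. By Lemma 4.4(ii) and (7),
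$$\mathbb E[D_r\mid\mathcal F_{r-1},\text{ victim of }r]\le14p\sqrt{g/w_r}.\tag{8}$$

Suppose that $G$ holds. Every date in state $\sigma$ is at least $t_{\sigma+1}\ge t_\sigma+\Delta$. Take any two processors, and let $r\le\sigma$ be the last request that reset one of their dates. It exists by the definition of $G$.

Request $r$ did not fail, because a failure would have produced the date $t_r+2\lambda<t_{\sigma+1}$. So it succeeded, and the term of our pair in $\Psi_\sigma$ is one of the terms of $D_r$. Moreover, Lemma 4.4(ii) gives
$$\kappa w_r\ge t_{\sigma+1}-t_r\ge\Delta .$$

Request $r$ lies in some phase $l\ge k$. If $l\ge k+2$, all of phase $l-1$ lies between $t_r$ and $t_{\sigma+1}$, so $\kappa w_r\ge2^{l-1}\lambda$ by (5). If $l\le k+1$, we use $\kappa w_r\ge\Delta$. In both cases
$$w_r\ge\omega_l:=\frac{2^{l-1}\lambda}{\kappa(M+1)}.$$
We have shown that
$$\Psi_\sigma\mathbf 1_G\le\sum_{l\ge k}\sum_{r\ge1}D_r\,\mathbf 1\{\text{request }r\text{ succeeds in phase }l\text{ and }w_r\ge\omega_l\}.$$
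Each indicator is determined by $\mathcal F_{r-1}$ and the victim of request $r$. By (8) and (6),
$$\mathbb E[\Psi_\sigma\mathbf 1_G]\le\sum_{l\ge k}14p\sqrt{g/\omega_l}\;\mathbb E[R_l]\le C\kappa p^3\sqrt{M+1}\sum_{l\ge k}2^{-l/2}.$$
This proves (ii). ∎

### 4.3 Proof of Theorem 4.1

Lemma 4.3(ii), with $\sigma=0$ and $x=n$, gives the bound on $\mathbb E[N]$. By (1), all the other claims follow once we prove
$$\mathbb P[F>C\kappa p(\log p+y)]\le2^{-y}\qquad\text{for all }y\ge0.\tag{9}$$

Put $k_0=\lceil C_1\sqrt\kappa\,(\log(\kappa p)+y)\rceil$, where $C_1$ is a large absolute constant. Note that $k_0=O(\kappa(\log p+y))$. Let $\nu$ be the first index at which every date has been reset. Let $\mu$ be the first index with $X_\mu\le2^{k_0}\lambda p$.

We cover the requests $r$ by four cases. In each case we discard an event of probability at most $2^{-y-2}$.

**Case 1:** $r\le\nu$. Let $\nu'$ be the first index by which every processor has been the sender or the victim of a treated request. Given the past, each request involves a fixed processor with probability at least $1/p$. Hence $\mathbb P[\nu'>s]\le pe^{-s/p}$ for every integer $s\ge 0$.

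Consider a processor whose date has not been reset in state $\nu'$. It has refused a request, although it has never sent work or been sent work. So it held fewer than $12\lambda$ tasks at the time, and by Lemma 4.4(i) its date is below $t_{\nu'}+g$. By (3), $\nu\le\nu'+7\kappa p$. This case thus contains $O(p(\log p+y+\kappa))$ requests.

**Case 2:** $\nu<r<\mu$ and $X_r\ge X_\nu/4$. Here $X_r>2^{k_0}\lambda p\ge24\lambda p$. By Lemma 4.3(i) with $\sigma=\nu$, this case contains $O(p(\log p+y))$ requests.

**Case 3:** $r\ge\mu$. Apply Lemma 4.3(ii) with $\sigma=\mu$ and $x=2^{k_0}\lambda p$. Only $O(p(k_0+\log p+y+\kappa))$ of these requests are sent before $C_{\max}$.

**Case 4:** $\nu<r<\mu$ and $X_r<X_\nu/4$. We show that, outside the discarded event, none of these requests fails. Such a request lies in a phase $k-1\ge k_0$, and $X_\nu>4X_r>2^{k+1}\lambda p$. It therefore suffices to bound the probabilities of the events
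$$B_k=\{X_\nu>2^{k+1}\lambda p\text{ and a request of phase }k-1\text{ fails}\},\qquad k>k_0 .$$
We may assume that $n>2^{k+1}\lambda p$, since otherwise $B_k$ is empty.

Put $m=\lfloor k/(2000\sqrt\kappa)\rfloor$ and $M=2pm$. Then $M+1\le pk<2^{k-1}$ if $C_1$ is large, so Lemma 4.6 applies. Take $\rho$, $\sigma$ and $G$ from that lemma.

Suppose that $B_k$ holds and that $R_k,R_{k-1}\le M$. Then $\nu\le\rho\le\sigma\le\rho+R_k$, so $G$ holds. Also, all requests of phase $k-1$ are among $\sigma+1,\dots,\sigma+2M$. By (6) and Lemmas 4.5 and 4.6,
$$\mathbb P[B_k]\le128p\cdot0.9^m+C\kappa p^3\sqrt{pk}\;e^{448\sqrt\kappa\,m}\,2^{-k/2}.$$
We have $e^{448\sqrt\kappa\,m}2^{-k/2}\le e^{0.224k}2^{-k/2}\le e^{-0.12k}$. Hence $\mathbb P[B_k]\le C\kappa p^4\,2^{-ck/\sqrt\kappa}$, where $C$ and $c$ do not depend on $C_1$. For $C_1$ large enough,
$$\sum_{k>k_0}\mathbb P[B_k]\le C\kappa^{3/2}p^4\,2^{-ck_0/\sqrt\kappa}\le2^{-y-2}.$$

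Outside the four discarded events, $F$ is at most the sum of the bounds in Cases 1–3. This sum is $O(\kappa p(\log p+y))$, which proves (9). ∎

## 5 Tightness Analysis

We first show that Theorem 4.1(ii) has the right order in the reference setting. We then examine the reserve and the random division separately.

### 5.1 Optimality of the bound

**Theorem 5.1.** *Consider the reference setting with $\mathcal W\ge p\lambda$, and put $q=\lfloor\log p\rfloor$.*

(i) *Every schedule with latency $\lambda$ and single work transfers has $H\ge\lambda\max(q/2,\,q-1)$.*

(ii) *For $0\le a\le2\lambda$, the algorithm $\mathrm{WS}(a)$ has*
$$\mathbb E[H]=\Theta\big(\lambda\log p+(2\lambda-a)\log(\mathcal W/\lambda)\big).$$

*Proof.* (i) This is the usual doubling argument for broadcasting. Let $A(t)$ be the number of processors that have held work by time $t$. Then $A(t)=1$ for $t<\lambda$. A transfer delivered in $(t-\lambda,t]$ was sent in $(t-2\lambda,t-\lambda]$, and each processor sends at most one transfer in that interval. So $A(t)\le2A(t-\lambda)$ for $t\geq\lambda$.

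At most $2^k$ processors are therefore busy during $[k\lambda,(k+1)\lambda)$. Fewer than $p\lambda\le\mathcal W$ tasks complete by time $q\lambda$, so $C_{\max}>q\lambda$. It follows that
$$pH\ge\lambda\sum_{k=0}^{q-1}(p-2^k)\ge p\lambda\max(q/2,\,q-1).$$

(ii) The upper bound is Theorem 4.1(ii). Let $C_2$ be a large absolute constant. If $\mathcal W/\lambda\le p^{C_2}$, the lower bound follows from (i).

Otherwise, let $k$ be the largest integer with $\mathcal W>2^{k+1}\lambda p$. Then $k\ge\frac12\log(\mathcal W/\lambda)\ge\frac12C_2\log p$. By (6), we can choose $M=O(p^2)$ with $\mathbb P[R_k>M]\le1/4$. Lemma 4.6 applies to $k$ and $M$ when $C_2$ is large.

The initial dates of $P_2,\dots,P_p$ equal $\lambda$. When $\sigma$ is finite, all dates in state $\sigma$ are at least $\Delta>2\lambda$, so these $p-1$ dates have been reset. Hence $\mathbb P[G]\ge3/4$.

Take $L=\lceil pk/1000\rceil$. By Lemmas 4.5 and 4.6, the probability that $G$ holds and one of the requests $\sigma+1,\dots,\sigma+L$ fails is at most $Cp^4e^{0.112k}2^{-k/2}$. This is at most $1/4$ when $C_2$ is large. Thus $\mathbb P[N\ge L]\ge1/2$, and (2) gives $\mathbb E[H]\ge(2\lambda-a)k/2000$. Together with (i), this proves the lower bound. ∎

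### 5.2 The role of the reserve

For unit tasks, a scheduler that knows $\mathcal W$ can simply distribute the work in advance. When durations are uncertain, this no longer works, and the reserve becomes necessary.

An *on-line scheduler* may be randomized, knows $n$, $p$ and $\lambda$, and sees the whole system at every time. It runs each task once, without preemption, and it learns durations only by running tasks. We write $N$ for its number of transfers.

We say that such a scheduler *has reserve $a$* if two conditions hold:

- tasks reach a processor only in answer to one of its requests, $2\lambda$ time units after the request was sent;
- a processor sends a request only when it holds at most $a$ tasks and has no pending request.

Victims, thresholds and amounts are unrestricted, and a victim may serve several thieves at once.

**Theorem 5.2.** *Let $n\ge1024p\lambda$ and put $\Lambda=\frac1{600}\log\frac n{p\lambda}$. There is a random table of durations in $\{1,2\}$ such that, for every initial placement:*

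(i) *every on-line scheduler with reserve $a\le2\lambda$ has $\mathbb E[H]\ge(2\lambda-a)\Lambda$;*

(ii) *every on-line scheduler has $\mathbb E[H]/\lambda+\mathbb E[N]/p\ge\Lambda$.*

*Proof.* **The table.** Put $h=\lfloor p/2\rfloor\geq p/3$ and $v=(p+h)/2$, so that $2p/3\le v\le3p/4$. Let $T=n/v$ and $K=\lfloor\frac1{10}\log(T/\lambda)\rfloor$. Then $K\ge1$ and $K\ge30\Lambda$.

For $0\le k\le K$, let $T_k=T/32^k$ and $s_k=\lceil T-T_k\rceil$. We have $T_K\ge32^K\lambda\ge32K\lambda$, and so $T_k\ge1024K\lambda$ for $k<K$.

For $k<K$, *stage $k$* is the interval $[s_k,s_{k+1})$. Put $u_k=s_k+3\lambda$. Draw a uniform set $A_k$ of $h$ processors, independently for each stage. A task lasts $2$ if it starts in some $[u_k,s_{k+1})$ on a processor outside $A_k$. In all other cases it lasts $1$.

At most $v(s_{k+1}-s_k)+2\lambda p$ tasks start in stage $k$. Since $vs_K+2\lambda pK<n$, we have $C_{\max}>s_K$. All idle slots in the stages therefore count in $pH$.

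**Many processors hold little work.** Let $E_k$ be the event that at most $\lambda pK$ slots are idle before $u_k$. A busy slot performs at least half a task. In stage $j$, a busy slot of a processor of $A_j$ performs a whole task, except possibly in the first slot of the stage. At any time, partly executed tasks account for at most $p/2$ of the work performed. So on $E_k$,
$$X(u_k)\le n-vu_k+\lambda pK+(k+2)p/2\le vT_k+2\lambda pK\le0.76\,pT_k .$$

Call a processor *light* in stage $k$ if it holds fewer than $0.95\,T_k$ tasks after the deliveries at time $u_k$. On $E_k$, at least $p/5$ processors are light. Both $E_k$ and the set of light processors are determined before the scheduler can learn anything about $A_k$.

Let $Z$ count the pairs $(k,i)$ such that $P_i$ is light in stage $k$ and belongs to $A_k$. Then
$$\mathbb E[Z]\ge\frac p{15}\sum_{k<K}\mathbb P[E_k].$$

**Each pair has a cost.** Fix a pair $(k,i)$ counted by $Z$. Every task that $P_i$ runs during $[s_k+1,s_{k+1})$ lasts $1$. Moreover,
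$$s_{k+1}-u_k\ge\tfrac{31}{32}T_k-1-3\lambda\ge0.95\,T_k+2\lambda .$$
If $P_i$ receives no tasks in $(u_k,s_{k+1}]$, it is thus idle for at least $2\lambda$ slots of the stage.

Otherwise it receives a transfer at some time $t\in(u_k,s_{k+1}]$. With reserve $a$, it has at most $a$ tasks to run during $[t-2\lambda,t)$, an interval contained in $[s_k+1,s_{k+1})$. It is then idle for at least $2\lambda-a$ slots of the stage.

Hence $pH/\lambda+N\ge Z$ for every scheduler, and $pH\ge(2\lambda-a)Z$ for every scheduler with reserve $a$.

**Conclusion.** If $\mathbb P[H>\lambda K]\ge1/2$, then $\mathbb E[H]\ge\lambda K/2$ and both claims hold. Otherwise $\mathbb P[E_k]\ge1/2$ for every $k$. Then $\mathbb E[Z]\ge pK/30\ge p\Lambda$, and both claims hold again. ∎

For a deterministic scheduler, the same bounds hold with durations that depend only on the tasks. Fix a table for which the bound holds, and give each task the duration it had in that execution. The execution does not change.

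Part (ii) also shows that $\mathrm{WS}(2\lambda)$ makes no more transfers than necessary, up to a constant factor. For $\kappa=2$ and $n/\lambda$ at least a large enough power of $p$, any on-line scheduler that guarantees $\mathbb E[H]=O(\lambda\log p)$ needs $\Omega(p\log(n/\lambda))$ expected transfers on some table. This matches Theorem 4.1(i).

### 5.3 The role of the random division

**Proposition 5.3.** *Consider the reference setting with $p=3$. In $\mathrm{WS}(2\lambda)$, replace the random division by the even division $S=\lfloor(w-\lambda)/2\rfloor$ of [5]. Then, as $\mathcal W/\lambda\to\infty$,*
$$\mathbb E[H]\ge\big(\tfrac19-o(1)\big)\,\lambda\log(\mathcal W/\lambda).$$

*Proof.* The initial dates are $(\mathcal W-\lambda,\lambda,\lambda)$. A processor holding $w\ge12\lambda$ tasks at time $t$ has date $d=t+w-\lambda\ge t+11\lambda$. Robbing it replaces the dates $t$ and $d$ by $t+S$ and $d-S$, which are the floor and the ceiling of $(t+d)/2$. We call the two processors *twins*. A failure adds $2\lambda$ to one date.

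**There are many requests.** Let $r$ be the number of requests treated before time $C_{\max}$. Start from the vector $(\mathcal W,0,0)$ and, at each successful steal, average the two corresponding entries exactly. The resulting entries are within $(2r+1)\lambda$ of the dates in state $r$.

These entries are multiples of $\mathcal W/2^r$ with sum $\mathcal W$. Since $3$ does not divide $2^r$, two of them differ by at least $\mathcal W/2^r$. But all dates in state $r$ lie in $[C_{\max},C_{\max}+2\lambda]$. Hence $\mathcal W/2^r\le(4r+4)\lambda$. This gives $r\ge L$ for a deterministic integer $L=(1-o(1))\log(\mathcal W/\lambda)$.

**Many of them fail.** We claim that, given the past, any three consecutive requests contain a failure with probability at least $1/2$. Suppose that the first one succeeds and creates twins.

If a twin sends the second request, treated at time $t$, it chooses the other twin with probability $1/2$. That processor has date at most $t+1$, so it holds fewer than $12\lambda$ tasks and refuses.

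Otherwise the remaining processor sends the second request. Suppose that it succeeds against a twin of date $d$. The new twins have dates at most $d-5\lambda$, while the other old twin has date at least $d-1$. So a new twin sends the third request, and the previous argument applies. This proves the claim.

A failure at time $t$ leaves its sender idle during $[t+\lambda,t+3\lambda)$. For each processor these intervals are disjoint, and at most two of those with $t<C_{\max}$ extend beyond $C_{\max}$. Therefore
$$3\,\mathbb E[H]\ge2\lambda\big(\tfrac12\lfloor L/3\rfloor-6\big).\qquad∎$$

### 5.4 Discussion

Our results determine orders of magnitude only. The constant in Theorem 4.1 is far larger than $16.12$, mainly because Lemma 4.5 ignores the terms that a steal removes from $\Psi$. The theorem therefore gives no numerical gain for the parameters simulated in [5]. Nor do we determine the best constant for the unmodified algorithm of [5] on unit tasks.

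The upper bound uses the assumption that durations are fixed in advance. Lemma 4.4(ii) would fail against an adversary that sees $S$ and then changes the speeds. We do not claim that the dependence on $\kappa$ is optimal.

Finally, Proposition 5.3 concerns three processors. This is enough to show that Theorem 4.1 is false for the even division, but it leaves open how much that rule loses when $p$ is large.

## 6 Conclusion

For independent tasks of bounded durations fixed in advance, the overhead of Work Stealing with latency need not grow with the amount of work. With a random division, only $O(p\log p)$ requests fail in expectation, and a reserve of $2\lambda$ tasks hides the cost of the successful ones. The resulting overhead $O(\lambda\log p)$ has the best order possible with single work transfers, when $\mathcal W\ge p\lambda$ unit tasks start on one processor. With any smaller reserve, the logarithm of the amount of work returns.

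The proof controls the spacing of the future requests in addition to the balance of the loads. A sharper form of this control could give constants that are useful on real platforms.
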